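# Locally Responsive Routing in Dynamical Networks with Cascading Failures: The Overprovisioning Needed at Depths Two, Three and Four

Claude

*Autonomous unpublished manuscript*

## I. Overview

A common way to protect an infrastructure network against cascades is to give it much more capacity than it normally uses. This paper asks how much more is needed when routing relies on local information. We work in the model of Como, Savla, Acemoglu, Dahleh and Frazzoli [1]. A constant inflow $\lambda_0$ crosses an acyclic network whose links hold finitely many particles. Nodes split their inflow by a *locally responsive* policy, and a node whose outgoing links fill up fails and blocks its incoming links. The *margin of resilience* is the least total reduction of the flow functions that stops the transfer of flow.

With unbounded densities, the margins of weak and strong resilience were determined in [2], [3]. With spill-backs, [1] gives a recursive upper bound $d_0\le \mathcal C-\lambda_0$ for tree-like topologies, where $\mathcal C$ is the min-cut capacity, and leaves general acyclic topologies open. For a discrete-time variant, [4] gives an upper bound that is tight under monotonicity conditions. Policies that may also throttle outflows attain $\mathcal C-\lambda_0$ [5], while under routing alone extra capacity can be harmful [6]. These results do not say how large $\mathcal C/\lambda_0$ must be before the best locally responsive policy has a margin comparable to $\mathcal C$.

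We answer this question, in the worst case over networks with $m$ links, when paths have at most four links. To secure any fixed fraction of $\mathcal C$, a constant ratio $\mathcal C/\lambda_0$ suffices at depth two, and on tree-like topologies of any fixed depth. At depth three the ratio needed is $\ln m$, up to a factor of order $(\ln\ln m)^3$. At depth four it is of order $m$. The examples defeat every locally responsive policy from every unjammed initial state. The depth-three attack only scales flow functions, while the depth-four attack also changes their shape, as the model permits.

## II. Model formulation

We recall the model of [1]. The topology is an acyclic directed graph $(\mathcal V,\mathcal E)$ with origin $0$ and destination $n$, in which every node lies on a path from $0$ to $n$. Parallel links are allowed, although our examples have none. A link $e$ has tail $\sigma(e)$ and head $\tau(e)$. The links leaving and entering $v$ form the sets $\mathcal E_v^+$ and $\mathcal E_v^-$. The *depth* is the largest number of links on a path. The topology is *tree-like* if every node other than $0$ and $n$ has exactly one incoming link.

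Link $e$ has a density $\rho_e\in[0,\rho_e^{\max}]$ and a flow $f_e=\mu_e(\rho_e)$. The flow function $\mu_e$ is continuously differentiable and strictly increasing on $[0,\rho_e^{\max})$, and $\mu_e(0)=\mu_e(\rho_e^{\max})=0$. The capacity of $e$ is $c_e:=\sup\mu_e<\infty$. For any vector indexed by a finite set, we write $c(\mathcal J):=\sum_{e\in\mathcal J}c_e$.

A routing policy $\mathcal G$ assigns to each $v\ne n$ a continuously differentiable map $G^v$ from $\prod_{e\in\mathcal E_v^+}[0,\rho_e^{\max})$ to the probability vectors on $\mathcal E_v^+$. It is *locally responsive* if it has two properties.

**(a)** Let $\emptyset\neq\mathcal J\subsetneq\mathcal E_v^+$. If the densities outside $\mathcal J$ tend to their maxima, and those in $\mathcal J$ tend to values $x^{\mathcal J}$ below their maxima, then $G^v$ has a limit. This limit is supported on $\mathcal J$ and is continuously differentiable in $x^{\mathcal J}$.

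**(b)** $\partial G_j^v/\partial\rho_e\ge0$ whenever $j\neq e$.

A link is *jammed* once its density reaches $\rho_e^{\max}$, and it stays jammed. A node $v\ne n$ *fails* at the first time $T_v$ at which all its outgoing links are jammed, and is *active* before then. The destination is always active. Let $\chi_v(t)$ indicate that $v$ is active, let $\lambda_0>0$, and let $\lambda_v:=f(\mathcal E_v^-)$ for $v\ne0$. With $\rho^v$ denoting the densities on $\mathcal E_v^+$, the dynamics are

$$\dot\rho_e=\chi_{\sigma(e)}\lambda_{\sigma(e)}G_e^{\sigma(e)}(\rho^{\sigma(e)})-\chi_{\tau(e)}f_e .\tag{1}$$

Initial states lie in $\Gamma:=\prod_e[0,\rho_e^{\max})$. The network is *transferring* if the time average of $\lambda_n$ tends to $\lambda_0$. The total density is bounded and has derivative $\chi_0\lambda_0-\lambda_n$. Hence the network is transferring exactly when the origin never fails.

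An *admissible perturbation* replaces each $\mu_e$, from time zero on, by a flow function $\tilde\mu_e\le\mu_e$ with the same domain and properties. The policy is unchanged. The magnitude of the perturbation is $\|\delta\|_1=\sum_e\delta_e$, where $\delta_e:=\sup(\mu_e-\tilde\mu_e)$. The perturbed capacities satisfy $\tilde c_e\ge c_e-\delta_e$. The margin of resilience $\gamma(\mathcal G,\rho^\circ)$ is the infimum magnitude of the admissible perturbations under which the network started at $\rho^\circ$ is not transferring.

We call $\kappa:=\mathcal C/\lambda_0$ the *overprovisioning*, and assume $\kappa>1$. We write $\gamma^*$ for the supremum of $\gamma(\mathcal G,\rho^\circ)$ over all locally responsive policies and their unperturbed equilibria $\rho^\circ\in\Gamma$.

## III. Results

For $\alpha\in(0,1)$, let $\kappa_h(m,\alpha)$ be the infimum of the numbers $K>1$ with the following property: every network of depth at most $h$, with at most $m$ links and with $\kappa\ge K$, has $\gamma^*\ge\alpha\,\mathcal C$.

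**Theorem 1 (Overprovisioning needed).** *For every fixed $\alpha\in(0,1)$, as $m\to\infty$,*

$$\kappa_2(m,\alpha)=O(1),\qquad \Omega\!\left(\frac{\ln m}{(\ln\ln m)^3}\right)\le\kappa_3(m,\alpha)\le O(\ln m),\qquad \kappa_4(m,\alpha)=\Theta(m).$$

This follows from the next three theorems, which are proved in the appendices.

**(a)** We first state what a well-chosen policy guarantees.

**Theorem 2 (Lower bounds on the margin of resilience).** *Consider a network of depth at most $h$ with at most $m$ links.*

1. *If the topology is tree-like, then $\gamma^*\ge(1-\kappa^{-1/h})^h\,\mathcal C$.*
2. *If $h\in\{2,3,4\}$, then $\gamma^*\ge\big(1-\sqrt{8D_h/\kappa}\,\big)\,\mathcal C$, where $D_2=1$, $D_3=3+\ln m$ and $D_4=m$.*

**(b)** We next show that the dependence on $m$ is unavoidable at depth three. For an integer $d\ge4$, put

$$A:=\{0,\dots,d^2-1\}^d,\qquad B:=\{0,\dots,d^2\}^d,\qquad Q:=\{0,1\}^d .$$

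The *grid module* has one node for each $a\in A$ and a separate node for each $b\in B$. It has a link of capacity $2$ from $a$ to every $b\in a+Q$, and an *exit link* of capacity $1$ from every $b$ to the destination. Thus the nodes of $A$ are the unit cubes of a grid, and each cube routes to its own vertices.

The network $\mathcal N_d$ consists of one grid module and a link of capacity $1$ from the origin to every $a\in A$. It has depth three and at most $(4d^2)^d$ links. Its min-cut capacity is $\mathcal C=|A|$, since every cube $a$ can send one unit to the vertex $a$.

**Theorem 3 (Depth three).** *Let $0<\varepsilon<1$, $\kappa\ge2$ and $d\ge256\,\varepsilon^{-2}\kappa\ln^2\kappa$. Give $\mathcal N_d$ the inflow $\mathcal C/\kappa$ and any flow functions with the stated capacities. Then*

$$\gamma(\mathcal G,\rho^\circ)\le8\varepsilon\,\mathcal C$$

*for every locally responsive $\mathcal G$ and every $\rho^\circ\in\Gamma$. The perturbation only multiplies the flow functions of some exit links by a constant.*

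The idea is to order the vertices lexicographically. In this order a cube loses half of its vertices, then half of the rest, and so on. The direction of each coordinate can be chosen so that, on average, half of the flow must move at each step. The same flow therefore helps to overload many different vertices. The difficulty is that the origin may load only a sparse and irregular family of cubes. We handle this with a sumset inequality of Gyarmati, Matolcsi and Ruzsa [7].

The recursion defining $d_0$ in [1] can also be evaluated on $\mathcal N_d$. At the equilibrium flow in which every node splits evenly, it returns $\mathcal C-\lambda_0$. The true margin can be an arbitrarily small fraction of this value.

**(c)** One more layer raises the requirement from logarithmic to linear. For integers $M\ge2$ and $K\ge3$, the network $\mathcal N_{M,K}$ has $K$ grid modules with $d=M^2$, and $M$ further nodes called *hubs*. The origin has a link of capacity $K|A|/M$ to every hub. Every hub has a link of capacity $1/M$ to every cube of every module. The network has depth four, at most $K(4d^2)^d$ links, and $\mathcal C=K|A|$.

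**Theorem 4 (Depth four).** *Give $\mathcal N_{M,K}$ the inflow $\lambda_0=2|A|$, so that $\kappa=K/2$, and any flow functions with the stated capacities. Then*

$$\gamma(\mathcal G,\rho^\circ)\le 8\,\mathcal C/M$$

*for every locally responsive $\mathcal G$ and every $\rho^\circ\in\Gamma$.*

This attack exploits property (a). A node avoids nearly full links, so by reshaping the flow functions at one hub the adversary dictates the order in which that hub uses its links. The hub's flow is then directed at one module after another.

*Proof of Theorem 1.* Theorem 2 gives $\kappa_h(m,\alpha)\le8D_h/(1-\alpha)^2$.

For the lower bound at depth three, take $\varepsilon=\alpha/9$ and the largest $d$ with $(4d^2)^d\le m$. Then $d=\Theta(\ln m/\ln\ln m)$, and Theorem 3 gives $\gamma^*<\alpha\,\mathcal C$ for some $\kappa=\Theta(d/\ln^2d)$.

At depth four, fix $M>8/\alpha$ and apply Theorem 4 with $K=\lfloor m/(4d^2)^d\rfloor$. ∎

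## IV. Conclusion

On tree-like topologies of bounded depth, a fixed amount of overprovisioning lets locally responsive routing secure any fixed fraction of the min-cut capacity. This fails once routes merge. The worst-case requirement is nearly logarithmic in the number of links at depth three, and linear at depth four.

We have not closed the gap of order $(\ln\ln m)^3$ at depth three, and beyond depth four we obtain only the lower bound $\Omega(m)$. It also remains open whether the linear bound holds for perturbations that only scale flow functions, and whether policies without property (b) can do better on these examples.

## Appendix A. A single node

Throughout the appendices, $\rho$, $f$ and $\lambda_v$ refer to a trajectory of the perturbed network.

By (a), $G^v$ extends continuously to the set $\mathcal D_v$ of local density vectors in which not all links are jammed. The extension assigns zero to jammed links. For $x,x'\in\mathcal D_v$,

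$$\sum_{e\in\mathcal K}G_e^v(x)\le\sum_{e\in\mathcal K}G_e^v(x'),\qquad\text{where }\mathcal K:=\{e:x_e>x_e'\}.\tag{2}$$

To see this, first lower the coordinates of $x$ in $\mathcal K$ to those of $x'$. By (b), no share outside $\mathcal K$ increases. Then raise the other coordinates to those of $x'$. By (b), no share in $\mathcal K$ decreases. Our uses of (2) follow the $\ell_1$ comparison method of [2], [5].

**Lemma 1.**

1. *If $\sigma(e)$ is active at time $t$ and $\tau(e)$ is active on $[0,t)$, then $e$ is not jammed at time $t$.*
2. *If $v$ fails, and the heads of the links in $\mathcal J\subseteq\mathcal E_v^+$ are active on $[0,T_v)$, then $\tilde c(\mathcal J)\le\sup_{t<T_v}\lambda_v(t)$.*

*Proof.* Suppose that $e$ first jams at a time $t'\le t$. Approaching $t'$, its inflow tends to $0$ and its outflow tends to $\tilde c_e>0$. So $\rho_e$ is decreasing just before it reaches its maximum, which is impossible.

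By part 1, the links of $\mathcal J$ in part 2 jam exactly at $T_v$. Their total outflow tends to $\tilde c(\mathcal J)$. If this exceeded the supremum, their total density would be decreasing just before $T_v$, which is again impossible. ∎

**Lemma 2.** *Let $\mathcal J\subseteq\mathcal E_v^+$ and $0\le\lambda<\tilde c(\mathcal J)$. There is a unique $x\in\mathcal D_v$ whose unjammed links are exactly $\mathcal J$ and which satisfies $\lambda G_e^v(x)=\tilde\mu_e(x_e)$ for $e\in\mathcal J$. No coordinate of $x$ decreases when $\mathcal J$ shrinks, $\lambda$ increases, or the flow functions are lowered.*

*Proof.* Consider the vectors whose unjammed links are $\mathcal J$ and which satisfy $\tilde\mu_e(x_e)\le\lambda G_e^v(x)$ on $\mathcal J$. This set contains the vector that vanishes on $\mathcal J$. It is also closed. Indeed, a limit point jamming some but not all of $\mathcal J$ would give $\tilde c_e\le0$ for some $e$, and one jamming all of $\mathcal J$ would give $\tilde c(\mathcal J)\le\lambda$.

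Maximize $\sum_e x_e$ over this set. If the inequality for $e$ were strict, (b) would let us raise $x_e$. Hence equality holds throughout.

Now let $x'$ be a solution for $\mathcal J'\subseteq\mathcal J$, $\lambda'\ge\lambda$ and $\mu'\le\tilde\mu$. The set $\mathcal K$ in (2) lies in $\mathcal J'$, and (2) gives

$$\sum_{\mathcal K}\tilde\mu_e(x_e)\le\sum_{\mathcal K}\mu'_e(x_e')\le\sum_{\mathcal K}\tilde\mu_e(x_e').$$

Strict monotonicity forces $\mathcal K=\emptyset$. This proves the last claim and uniqueness. ∎

For $e\in\mathcal J$, write $y_e^v(\mathcal J,\lambda):=\tilde\mu_e(x_e)$, and set $y^v_e(\mathcal J,\tilde c(\mathcal J)):=\tilde c_e$. These flows sum to $\lambda$. They do not decrease when $\mathcal J$ shrinks or $\lambda$ increases. Consequently they are continuous in $\lambda$, and removing links with zero flow from $\mathcal J$ leaves the other flows unchanged.

**Lemma 3.**

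1. *Suppose that $v\neq n$ never fails. Let $\mathcal J$ be the set of its outgoing links whose heads never fail, and let $0\le\lambda\le\liminf_{t\to\infty}\lambda_v(t)$. Then $\lambda\le\tilde c(\mathcal J)$, and $\liminf_{t\to\infty} f_e(t)\ge y_e^v(\mathcal J,\lambda)$ for all $e\in\mathcal J$.*
2. *Suppose that the initial state is an unperturbed equilibrium in which $v$ has inflow at most $\Lambda$. Suppose also that, on $[0,t^*)$, the heads of the links in $\mathcal J\subseteq\mathcal E_v^+$ are active and $\lambda_v\le\Lambda$ whenever $v$ is active. Then $f(\mathcal J)\le\Lambda$ on $[0,t^*)$.*

*Proof.* In part 1, the total density on $\mathcal E_v^+$ is bounded, and eventually its derivative is at least $\lambda_v-\tilde c(\mathcal J)$. Thus $\lambda\le\tilde c(\mathcal J)$. The second claim is trivial if $\lambda=0$. Otherwise, by continuity of $y^v$, we may decrease $\lambda$ slightly. So assume $\lambda<\tilde c(\mathcal J)$ and $\lambda_v(t)\ge\lambda$ for large $t$.

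Let $x$ be given by Lemma 2. By (2) and Lemma 1, for almost every large $t$,

$$\frac{d}{dt}\sum_{e\in\mathcal E_v^+}(x_e-\rho_e)^+\le-\sum_{e\in\mathcal J}\big(\tilde\mu_e(x_e)-\tilde\mu_e(\rho_e)\big)^+ .$$

The right side is therefore integrable. Since $\rho$ is Lipschitz in time, $\liminf\rho_e\ge x_e$ for every $e\in\mathcal J$.

In part 2 we may assume $\Lambda<\tilde c(\mathcal J)$. Let $x$ correspond to $(\mathcal J,\Lambda)$. Lemma 2 gives $\rho^v(0)\le x$. While $v$ is active, (2) and Lemma 1 show that $\sum_e(\rho_e-x_e)^+$ is nonincreasing. Hence $\rho^v\le x$ and $f(\mathcal J)\le\Lambda$. After $v$ fails, $f(\mathcal J)=0$. ∎

## Appendix B. Cascades in the grid module

Put $N:=|B|$. Bernoulli's inequality gives $|A|\ge(1-1/d)N$, and so $N\le\frac43|A|$. Fix a locally responsive policy.

For $S\subseteq B$, let $A(S)$ be the set of cubes $a$ such that $a+Q$ meets $S$. We think of $S$ as a set of surviving vertices. We use one of two rules to assign an input $w_a(S)\in[0,1]$ to each $a\in A(S)$.

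- In $\mathcal N_d$, call $S$ *feasible* if $|A(S)|\ge\lambda_0$. Put $w_a(S):=y_a^0(A(S),\lambda_0)$, identifying links with their heads.
- In $\mathcal N_{M,K}$, call every nonempty $S$ *feasible*, and put $w_a(S):=1/(2M)$.

For feasible $S$ and $b\in S$, define

$$f_{ab}(S):=y_b^a\big((a+Q)\cap S,\,w_a(S)\big),\qquad \ell_b(S):=\sum_{a:\,b\in a+Q}f_{ab}(S).$$

The links entering these definitions will never be perturbed. By Lemma 2, the quantities $w_a$, $f_{ab}$ and $\ell_b$ do not decrease when $S$ shrinks, as long as they remain defined.

Call a feasible set $S$ *stable* if $\ell_b(S)\le1$ for all $b\in S$. A union of stable sets is stable. For $Z\subseteq B$, let $\operatorname{core}(Z)$ be the union of the stable sets disjoint from $Z$. It is either stable or empty. The same structure underlies cross-monotone cost sharing [8], where averaging over symmetric choices is a known source of lower bounds [9].

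**Lemma 4.** *Suppose that $\operatorname{core}(Z)=\emptyset$. Multiply the exit flow functions of $Z$ by a constant in $(0,1)$ that is smaller than all positive values $\ell_b(\cdot)$. This has magnitude at most $|Z|$. Let $S$ be the set of vertices of the module that never fail. Then no cube of $A(S)$ fails. Moreover, it is impossible that $S$ is feasible and $\liminf\lambda_a\ge w_a(S)$ for every $a\in A(S)$.*

*Proof.* A cube has inflow at most $1$, and its outgoing links have capacity $2$. So the first claim follows from Lemma 1.

Suppose that the second claim fails. Apply part 1 of Lemma 3 at the cubes and then at the vertices. It shows that $\ell_b(S)$ is at most the perturbed exit capacity of $b$, for every $b\in S$. Thus $S$ is stable, and $\ell_b(S)=0$ on $S\cap Z$.

Every cube with positive input therefore meets $S\setminus Z$. Under either rule, $S\setminus Z$ is then feasible, and it has the same inputs and flows as $S$. So it is a stable set disjoint from $Z$, a contradiction. ∎

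It remains to find a small $Z$ with empty core. For a set $I$ of coordinates, let $Q_{-I}$ consist of the vectors in $Q$ that vanish on $I$.

**Lemma 5 (Sweep).** *Let $S_0:=\operatorname{core}(Z)\neq\emptyset$ and $w_a:=w_a(S_0)$. Let $X\subseteq A$ and $W:=X+Q$, and let $I$ be a set of $k\ge1$ coordinates. There are $Z'\subseteq B$ and $Y\subseteq X\cap A(S_0)$ such that*

$$\operatorname{core}(Z\cup Z')\cap W=\emptyset,\qquad w(Y)\le\frac{2|W\cap S_0|}{k},\qquad |Z'|\le|W|-|(X\setminus Y)+Q_{-I}|.$$

*Proof.* Assume $I=\{1,\dots,k\}$. For a word $p\in\{0,\dots,d^2\}^j$ with $0\le j\le k$, let $W_p$ be the set of points of $W$ that begin with $p$.

We shall *orient* each word of length less than $k$, by ordering its one-letter extensions either increasingly or decreasingly. The orientations of the words shorter than $j$ define a lexicographic order $\prec$ on the words of length $j$. Put

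$$S_p:=\operatorname{core}\Big(Z\cup\bigcup_{q\prec p}W_q\Big).$$

The empty word gives $S_0$, and $S_{p'}\subseteq S_p$ whenever $p'$ extends $p$.

For $a\in X$, let $p_j(a)$ be the last word in $(a_1,\dots,a_j)+\{0,1\}^j$. The word $p_{j+1}(a)$ extends $p_j(a)$ by $a_{j+1}+1$ or by $a_{j+1}$, according to the orientation of $p_j(a)$. In particular, $p_k(a)$ determines $(a_1,\dots,a_k)$. The definitions also give

$$(a+Q)\cap S_{p_j(a)}\subseteq W_{p_j(a)}.\tag{3}$$

Let $X_j$ be the set of $a\in X$ for which the left side of (3) is nonempty. Then $X\cap A(S_0)=X_0\supseteq X_1\supseteq\dots\supseteq X_k$.

We choose the orientations in order of increasing word length. Let $a\in X_j$ and $p=p_j(a)$. Let $\pi_a$ be the fraction of $w_a(S_p)$ that the flows $f_{ab}(S_p)$ send outside $W_{p_{j+1}(a)}$, with $\pi_a=1/2$ if $w_a(S_p)=0$. By (3), reversing the orientation of $p$ replaces $\pi_a$ by $1-\pi_a$. We can therefore orient the words of length $j$ so that

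$$\sum_{a\in X_j}\pi_aw_a\ge w(X_j)/2 .$$

If also $a\in X_{j+1}$, then with $p'=p_{j+1}(a)$,

$$\sum_{b\in(a+Q)\cap S_{p'}}\big(f_{ab}(S_{p'})-f_{ab}(S_p)\big)\ge w_a(S_{p'})-(1-\pi_a)w_a(S_p)\ge\pi_aw_a .$$

Let $\Delta_j$ be the sum of $\ell_b(S_{p'})-\ell_b(S_p)$ over all words $p'$ of length $j+1$ and all $b\in W_{p'}\cap S_{p'}$, where $p$ is $p'$ without its last letter. Every cube contributes nonnegatively to this sum. By (3) and the last two inequalities,

$$\Delta_j\ge\sum_{a\in X_{j+1}}\pi_aw_a\ge\frac{w(X_j)}2-\big(w(X_j)-w(X_{j+1})\big).$$

For a fixed vertex, the increments telescope as $j$ grows, and its load in a stable set is at most $1$. Hence

$$\frac k2\,w(X_k)-w(X_0)\le\sum_{j<k}\Delta_j\le\sum_{b\in W\cap S_0}\big(1-\ell_b(S_0)\big)\le|W\cap S_0|-w(X_0).$$

This proves the second claim with $Y:=X_k$.

Let $Z'$ be the union of the sets $W_p\cap S_p$ over the words of length $k$. Suppose that a stable set avoids $Z$ and meets $W$. Let $p$ be the first word of length $k$ for which it meets $W_p$. The set is then contained in $S_p$, and so it meets $Z'$. This proves the first claim.

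Finally, if $a\in X\setminus Y$, the face $(a+Q)\cap W_{p_k(a)}$ avoids $Z'$. The union of these faces is the image of $(X\setminus Y)+Q_{-I}$ under the injective map that replaces the first $k$ coordinates $(a_1,\dots,a_k)$ by $p_k(a)$. This proves the third claim. ∎

We now show that $I$ can be chosen so that these faces cover most of $W$. We use the following case of [7, Theorem 1.3]. *If $r\ge2$ and $\Sigma,B_1,\dots,B_r$ are finite nonempty subsets of a commutative group, then some nonempty $\Sigma'\subseteq\Sigma$ satisfies*

$$\left(\frac{|\Sigma'+B_1+\dots+B_r|}{|\Sigma'|}\right)^{r-1}\le\prod_{i=1}^r\frac{|\Sigma+\sum_{j\ne i}B_j|}{|\Sigma|}.\tag{4}$$

A *charge* on $X$ is a function $\nu:X\to\mathbb R_+$ obtained as follows. Every $b\in X+Q$ distributes one unit among the cubes $a\in X$ with $b\in a+Q$, and $\nu(a)$ is the total received by $a$.

**Lemma 6 (Covering).** *Let $X\neq\emptyset$ and $W:=X+Q$, and let $\nu$ be a charge on $X$ with values at most $\theta$. Let $I_1,\dots,I_r$ partition the coordinates, with $r\ge2$. For arbitrary sets $Y_i\subseteq X$, put $U_i:=W\setminus((X\setminus Y_i)+Q_{-I_i})$. Then*

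$$\sum_{i=1}^r\Big(\frac{|U_i|}2-\nu(Y_i)\Big)\le|W|\ln\theta .$$

*Proof.* We use the standard passage to typical sequences in a direct power. The probability distribution $P:=\nu/|W|$ has entropy $H\ge\ln(|W|/\theta)$.

Fix $\xi>0$. Let $\Sigma\subseteq X^t$ consist of the sequences that have $P^{\otimes t}$-probability in $[e^{-t(H+\xi)},e^{-t(H-\xi)}]$ and, for each $i$, at most $t(P(Y_i)+\xi)$ entries in $Y_i$. By the law of large numbers, $P^{\otimes t}(\Sigma)\to1$. Thus $|\Sigma|\ge e^{t(H-2\xi)}$ for large $t$.

The charge couples a uniform point of $W$ with a $P$-distributed cube containing it. Taking $t$ independent copies shows that every $\Sigma'\subseteq\Sigma$ satisfies

$$|\Sigma'+Q^t|\ge|W|^tP^{\otimes t}(\Sigma')\ge|\Sigma'|\,|W|^te^{-t(H+\xi)}.$$

An element of $\Sigma+Q_{-I_i}^t$ lies in $W^t$ and has at most $t(P(Y_i)+\xi)$ entries in $U_i$. Weighting each entry in $U_i$ by $1/2$ gives

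$$|\Sigma+Q_{-I_i}^t|\le2^{t(P(Y_i)+\xi)}\Big(|W|-\frac{|U_i|}2\Big)^t\le|W|^t\exp\Big(t\Big(P(Y_i)+\xi-\frac{|U_i|}{2|W|}\Big)\Big).$$

Apply (4), with $B_i$ the $t$-th Cartesian power of the set of vectors in $Q$ supported on $I_i$. Take logarithms, divide by $t$, and let $\xi\to0$. We obtain

$$(r-1)(\ln|W|-H)\le r(\ln|W|-H)+\sum_i\Big(P(Y_i)-\frac{|U_i|}{2|W|}\Big).$$

Since $\ln|W|-H\le\ln\theta$, the lemma follows. ∎

## Appendix C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Put

$$s:=2\ln(1+N/\lambda_0),\qquad\theta:=s(1+N/\lambda_0).$$

Since $2\le\kappa\le N/\lambda_0\le\frac43\kappa$, we have $1\le s\le4\ln\kappa$, $\theta\le8\kappa\ln\kappa$ and $\ln\theta\le s$.

We build $Z$ in phases. We maintain a set $X\subseteq A$ with $\operatorname{core}(Z)\cap(X+Q)=\emptyset$, and a charge on $X$ with values at most $\theta$. Initially $X=Z=\emptyset$.

Suppose that $S_0:=\operatorname{core}(Z)\neq\emptyset$. The inputs $w_a:=w_a(S_0)$ sum to $\lambda_0$ on $A(S_0)$, which is disjoint from $X$. For $X'\subseteq A(S_0)$, let $u(X'):=|(X'+Q)\setminus(X+Q)|$ count the new vertices. Choose $X'$ to maximize

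$$s\,w(X')/\lambda_0-\ln\big(1+u(X')/\lambda_0\big),$$

and write $u:=u(X')$. The choice $A(S_0)$ gives a value of at least $s/2$, so $w(X')\ge\lambda_0/2$. Stability of $S_0$ gives $u\ge w(X')$. Hence

$$\beta:=s(1+u/\lambda_0)\le\min\{\theta,\ 3su/\lambda_0\}.$$

For $Y\subseteq X'$, maximality gives

$$\frac{u-u(X'\setminus Y)}{\lambda_0+u}\le\ln\frac{\lambda_0+u}{\lambda_0+u(X'\setminus Y)}\le\frac{s\,w(Y)}{\lambda_0}.$$

So at most $\beta w(Y)$ new vertices have all their cubes from $X'$ in $Y$. This is Hall's condition for distributing one unit from each new vertex so that every $a\in X'$ receives at most $\beta w_a$. By the max-flow min-cut theorem, the charge extends to a charge $\nu$ on $X\cup X'$ with $\nu(a)\le\beta w_a\le\theta$ on $X'$.

Let $k:=\lceil\beta/\varepsilon\rceil\le2\beta/\varepsilon$. Then $2k\le32\kappa\ln\kappa/\varepsilon\le d$. Partition the coordinates into $r:=\lfloor d/k\rfloor\ge\max\{2,d/(2k)\}$ blocks, each of size at least $k$.

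Apply Lemma 5 to $X\cup X'$ separately for each block, obtaining sets $Z_i'$ and $Y_i\subseteq X'$. Here $|W\cap S_0|\le u$, so

$$\nu(Y_i)\le\beta\cdot 2u/k\le2\varepsilon u .$$

By Lemma 6, some $i$ satisfies

$$|Z_i'|\le4\varepsilon u+\frac{2Ns}{r}\le4\varepsilon u+\frac{8Ns\beta}{\varepsilon d}\le\Big(4\varepsilon+\frac{24s^2N}{\varepsilon d\lambda_0}\Big)u\le\Big(4\varepsilon+\frac{512\kappa\ln^2\kappa}{\varepsilon d}\Big)u\le6\varepsilon u .$$

Replace $Z$ by $Z\cup Z_i'$ and $X$ by $X\cup X'$. The maintained properties still hold, and $|X+Q|$ has grown by $u>0$. The process therefore ends with $\operatorname{core}(Z)=\emptyset$ and $|Z|\le6\varepsilon N\le8\varepsilon\,\mathcal C$.

Apply the perturbation of Lemma 4, and suppose that the origin never fails. Let $S$ and $\mathcal J\supseteq A(S)$ be the sets of vertices and cubes that never fail. Lemma 3 at the origin gives $\lambda_0\le|\mathcal J|$ and $\liminf\lambda_a\ge y_a^0(\mathcal J,\lambda_0)$ for $a\in\mathcal J$.

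For $a\in\mathcal J\setminus A(S)$, Lemma 3 at $a$ forces $y_a^0(\mathcal J,\lambda_0)=0$. Hence $S$ is feasible and $w_a(S)=y_a^0(\mathcal J,\lambda_0)$ on $A(S)$. This contradicts Lemma 4. ∎

*Proof of Theorem 4.* The perturbation has three parts.

*Exit links.* In each module there is a set $Z$ with empty core and

$$|Z|\le N-|A|+4MN/d\le(1+4M)N/d\le6|A|/M .$$

If $\operatorname{core}(\emptyset)$ is empty, take $Z=\emptyset$. Otherwise apply Lemma 5 with $X=A$ and all $d$ coordinates. Since $w_a=1/(2M)$, it gives $|Y|\le4MN/d$, and the bound follows. Perturb each module as in Lemma 4. The total magnitude is at most $6\,\mathcal C/M$.

*The link into one hub.* Put $\lambda:=\lambda_0/M$. Choose a hub $v$ with $y_v^0(\mathcal E_0^+,\lambda_0)\ge\lambda$ for the unperturbed flow functions. Replace $\mu_{(0,v)}$ by $\Psi\circ\mu_{(0,v)}$. Here $\Psi$ is continuously differentiable and strictly increasing, $\Psi(z)\le z$ with equality on $[0,\lambda]$, and $\sup\Psi<\lambda_0/(M-1)$. The magnitude is at most $\mathcal C/M$.

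By Lemma 2, the perturbed flow functions satisfy

$$y_v^0(\mathcal J,\lambda_0)\ge\lambda\qquad\text{whenever }v\in\mathcal J\text{ and }\lambda_0\le\tilde c(\mathcal J).\tag{5}$$

*The links out of that hub.* List these links as $e_1,\dots,e_q$, module by module, where $q=K|A|$. Put $\zeta:=1/(2MK)$. For $i=1,\dots,q$ in turn, we define densities $r_i,r_i'<\rho_{e_i}^{\max}$ and a perturbed flow function.

Choose $r_i$ so that $\lambda G_{e_i}^v(x)\le\zeta$ whenever $x_{e_i}\ge r_i$ and $x_{e_j}\le r_j'$ for some $j<i$. This is possible because $G_{e_i}^v$ is uniformly continuous on each compact set $\{x_{e_j}\le r_j'\}\subset\mathcal D_v$ and vanishes when $e_i$ is jammed.

Set $\tilde\mu_{e_i}:=\psi_i\mu_{e_i}$, where $\psi_i$ is continuously differentiable and nondecreasing, equals $\zeta$ on $[0,r_i]$, and equals $1$ near $\rho^{\max}_{e_i}$. Define $r_i'$ by $\tilde\mu_{e_i}(r_i')=1/(2M)$. These changes are admissible, leave the capacities equal to $1/M$, and have total magnitude at most $\mathcal C/M$.

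Let $\mathcal J\subseteq\mathcal E_v^+$ satisfy $\tilde c(\mathcal J)\ge\lambda$. We claim that

$$y_e^v(\mathcal J,\lambda)\ge\frac1{2M}\quad\text{for every }e\in\mathcal J\text{ leading to the first module reached by }\mathcal J.\tag{6}$$

This is clear if $\tilde c(\mathcal J)=\lambda$. Otherwise let $x$ be given by Lemma 2, and suppose that (6) fails for $e_j$. Then $x_{e_j}<r_j'$. Every $e_i\in\mathcal J$ with $i>j$ carries at most $\zeta$: this follows from the choice of $\psi_i$ if $x_{e_i}\le r_i$, and from the choice of $r_i$ otherwise. The remaining links of $\mathcal J$ all lead to one module. Therefore

$$2|A|/M=\lambda\le|A|/M+q\zeta=3|A|/(2M),$$

a contradiction.

The whole perturbation has magnitude at most $8\,\mathcal C/M$. Suppose that the origin never fails under it.

First, $v$ cannot fail. Let $\bar q$ be the number of cubes that never fail. If $v$ failed, Lemma 1 would give $\bar q/M\le\sup\Psi<\lambda_0/(M-1)$. The total outflow of the hubs' links would eventually be at most $(M-1)\bar q/M<\lambda_0$. The density on the links leaving the origin and the hubs would then grow without bound.

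Lemma 3 and (5) now give $\liminf\lambda_v\ge\lambda$. By Lemma 3 at $v$, some cube never fails. Consider the first module containing such a cube. By Lemma 3 and (6), every cube of this module that never fails has $\liminf\lambda_a\ge1/(2M)$. Applying Lemma 3 at one of them shows that some vertex of the module never fails. This contradicts Lemma 4. ∎

## Appendix D. Proof of Theorem 2

*The policy.* Take an origin-destination flow $\phi$ with $0<\phi_e<c_e$ on every link, whose value $\Phi>\lambda_0$ is as close to $\mathcal C$ as desired. Put $f^\circ:=(\lambda_0/\Phi)\phi$, and let $\rho^\circ$ be the corresponding densities. Take $\eta>0$ small enough that $f_e^\circ+\eta<\phi_e<c_e-\eta$ for all $e$. Define $\check\rho_e<\hat\rho_e$ by $\mu_e(\check\rho_e)=f_e^\circ+\eta$ and $\mu_e(\hat\rho_e)=c_e-\eta$.

Given positive weights $\omega_e$, choose continuously differentiable nonincreasing functions $g_e\ge0$ on $[0,\rho_e^{\max}]$ such that:

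- $g_e(\rho_e^\circ)/f_e^\circ$ equals one large constant, common to all links;
- $g_e=\omega_e$ on $[\check\rho_e,\hat\rho_e]$;
- $g_e$ vanishes at $\rho_e^{\max}$ and nowhere else.

The policy $G_e^v:=g_e(\rho_e)/\sum_{j\in\mathcal E_v^+}g_j(\rho_j)$ is locally responsive and has $\rho^\circ$ as an equilibrium.

Consider a perturbation under which the origin fails. Let $t_e\in(0,\infty]$ be the first time at which $\rho_e=\hat\rho_e$. Let $\Omega_v(t)$ be the total weight of the links $j\in\mathcal E_v^+$ with $t_j\ge t$.

**Lemma 7.** *Let $e\in\mathcal E_v^+$, $z\ge f_e^\circ+\eta$ and $t^*<\infty$. Suppose that, on $[0,t^*)$, the head of $e$ is active, $\Omega_v>0$, and $\lambda_v\omega_e\le z\,\Omega_v$. Then $f_e\le z$ on $[0,t^*)$. If also $t_e\le t^*$, then $c_e\le\delta_e+\eta+z$.*

*Proof.* On this interval $v$ is active, and $e$ is not jammed by Lemma 1. Initially $f_e\le f_e^\circ$. Whenever $f_e>z$, we have $\rho_e>\check\rho_e$. Then $G_e^v\le\omega_e/\Omega_v$, and so $\dot\rho_e<0$. Hence $f_e$ never exceeds $z$. If $t_e\le t^*$, continuity gives $c_e-\eta-\delta_e\le\tilde\mu_e(\hat\rho_e)\le z$. ∎

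*Part 1.* Take $\omega=\phi$ and $\vartheta:=(\lambda_0/\Phi)^{1/h}$. Take $\eta$ so small that $f_e^\circ+\eta\le\vartheta^{h-1}\phi_e$ for all $e$. Write $\phi_v:=\phi(\mathcal E_v^+)$. We prove the following claim by induction on $j\le h$.

> Suppose that all paths from $v$ have at most $j$ links, that $v$ fails, and that $\lambda_v\le\vartheta^j\phi_v$ on $[0,T_v)$. Then the perturbation downstream of $v$ has magnitude at least $(1-\vartheta)^j\phi_v$.

For $j=1$, this follows from part 2 of Lemma 1. For $j\ge2$, let $T<T_v$ be the first time at which the links of $\mathcal E_v^+$ with $t_e\le T$ have weight at least $(1-\vartheta)\phi_v$. Then $\Omega_v>\vartheta\phi_v$ on $[0,T]$. For each of these links, Lemma 7 applies with $z=\vartheta^{j-1}\phi_e$ until time $t_e$ or the failure of its head.

If the head is active on $[0,t_e)$, then $\delta_e\ge(1-\vartheta^{j-1})\phi_e\ge(1-\vartheta)^{j-1}\phi_e$. Otherwise the induction hypothesis gives the same lower bound $(1-\vartheta)^{j-1}\phi_e$ for the perturbation downstream of the head. The topology is tree-like, so these contributions come from disjoint sets of links. Summing them proves the claim.

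Apply the claim at the origin with $j=h$, and let $\Phi\to\mathcal C$.

*Part 2.* We may assume $\varepsilon:=\sqrt{2D_h/\kappa}<1$. Take $\omega_e=\phi_e$ on $\mathcal E_0^+$ and $\omega_e=1$ elsewhere. Let $T$ be the first time at which the links of $\mathcal E_0^+$ with $t_e\le T$ have weight at least $(1-\varepsilon)\Phi$. Then $\Omega_0>\varepsilon\Phi$ on $[0,T]$.

For $e\in\mathcal E_0^+$, Lemma 7 applies with $z_e:=(1+1/\varepsilon)f_e^\circ+\eta$ until time $T$ or the failure of $\tau(e)$. Put

$$\Lambda:=\sum_{e\in\mathcal E_0^+}z_e,\qquad\text{so that}\qquad\lambda_0\le\Lambda\le2\lambda_0/\varepsilon+m\eta .$$

Let $\Lambda_v$ be the part of this sum contributed by links with head $v$.

Let $\mathcal U$ be the set of nodes that have failed by time $T$. It contains neither $0$ nor $n$. For a link with $\tau(e)\in\mathcal U$, put $F_e:=\sup_{t<T_{\tau(e)}}f_e(t)$. Let $\mathcal E^*$ consist of the links from $\mathcal U$ to its complement, together with the links $e\in\mathcal E_0^+$ with $t_e\le T$ and $\tau(e)\notin\mathcal U$.

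Every origin-destination path whose first link has $t_e\le T$ meets $\mathcal E^*$. Decomposing $\phi$ into paths gives $c(\mathcal E^*)\ge(1-\varepsilon)\Phi$. Apply Lemma 7 to the links of $\mathcal E^*\cap\mathcal E_0^+$, and part 2 of Lemma 1 to the nodes of $\mathcal U$. This yields

$$(1-\varepsilon)\Phi\le\delta(\mathcal E^*)+m\eta+E,\qquad E:=\sum_{e\in\mathcal E^*\cap\mathcal E_0^+}z_e+\sum_{\tau(e)\in\mathcal U}F_e .\tag{7}$$

We claim that

$$E\le D_h\Lambda+2m\eta+\sum_{\tau(e)\in\mathcal U}\delta_e .\tag{8}$$

Call the *level* of a node the largest number of links on a path to it from the origin. Every link entering $\mathcal U$ has a tail of level at most $h-2$. The links leaving the origin contribute at most $\Lambda$ to $E$. This proves (8) for $h=2$.

For $h=3$, let $v\neq n$ have level one. Its inflow is at most $\Lambda_v$ before time $T$, as long as it is active. Number its outgoing links so that $t_{e_1}\ge t_{e_2}\ge\cdots$. Then $\Omega_v\ge i$ until time $t_{e_i}$.

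If $e=e_i$ enters $\mathcal U$, apply Lemma 7 with $t^*=\min\{t_e,T_{\tau(e)}\}$ and $z=\Lambda_v/i+f_e^\circ+\eta$. Either $F_e\le z$, or $F_e\le c_e\le\delta_e+\eta+z$. Sum over $i$ and $v$, using $\sum_{i\le m}1/i\le1+\ln m$. The flows $f_e^\circ$ leaving level-one nodes total at most $\lambda_0\le\Lambda$. This proves (8) for $h=3$.

For $h=4$, consider times before $T$. By part 2 of Lemma 3, the links from a level-one node $v$ to any one active node carry at most $\Lambda_v$ in total. Thus every active node of level one or two has inflow at most $\Lambda$. A second application of that lemma gives $F_e\le\Lambda$ for the links from these nodes into $\mathcal U$. So $E$ has at most $m$ terms, each at most $\Lambda$. This proves (8) for $h=4$.

No link of $\mathcal E^*$ enters $\mathcal U$. Combining (7) and (8) therefore gives

$$\|\delta\|_1\ge(1-\varepsilon)\Phi-D_h(2\lambda_0/\varepsilon+m\eta)-3m\eta .$$

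Letting $\eta\to0$ and then $\Phi\to\mathcal C$, we obtain $\gamma^*\ge(1-2\varepsilon)\,\mathcal C$, as claimed. ∎
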